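\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\xd}{{x^\dagger}}
\newcommand{\xmn}{x_{n,m}}
\newcommand{\Amn}{A_{n,m}}
\newcommand{\Amnd}{A_{n,m}^\dagger}
\newcommand{\Amns}{A_{n,m}^*}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{A short proof of the angle criteria for projection methods\\ for ill-posed problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a bounded linear operator equation in Hilbert spaces, with exact attainable data, be
discretized by nested finite-dimensional subspaces with dense union. Kindermann proved that the
discrete minimum-norm least-squares solutions converge for every minimum-norm solution if and only
if certain angles between subspaces stay away from zero, and that this is also equivalent to an
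inequality of Vainikko and H\"amarik. We give a short, self-contained proof of this
characterization, with no assumption of injectivity or of unique discrete solvability. The adjoint
of the normal equations shows that all the angle conditions and inequalities bound the inverse of
one finite-dimensional map. We also give short proofs of the known norm criteria for convergence to
a single solution, the weak one under Du's condition on the nullspace, and a simple example with a
compact operator in which the discrete solutions are bounded but not weakly convergent.
\end{abstract}

\section{Introduction}
Let $A:X\to Y$ be a bounded linear operator between real or complex Hilbert spaces. We want to
solve the possibly ill-posed equation
\[ Ax=y,\qquad y=A\xd,\quad \xd\in N(A)^\bot, \]
for its minimum-norm solution $\xd$. Nullspace, range and Moore--Penrose inverse are written
$N(\cdot)$, $R(\cdot)$ and $(\cdot)^\dagger$, and $\Pi_Z$ is the orthogonal projector onto a closed
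subspace $Z$.

Take finite-dimensional subspaces $X_1\subset X_2\subset\cdots$ and $Y_1\subset Y_2\subset\cdots$
whose unions are dense in $X$ and $Y$, respectively. With $P_n=\Pi_{X_n}$ and $Q_m=\Pi_{Y_m}$, the
general projection method is
\[ \Amn:=Q_mAP_n,\qquad \xmn:=\Amnd A\xd . \]
One of the indices, but not both, may be $\infty$, with $X_\infty=X$ and $Y_\infty=Y$. The choice
$m=\infty$ is the projected least-squares method, whose solutions we call $x_n$, and $n=\infty$ is
the dual least-squares method.

To treat all cases together, we let $(n,m)$ range over any fixed set $J$ of such pairs on which
$\min(n,m)$ is unbounded. Suprema are taken over $J$, and limits are taken as $\min(n,m)\to\infty$
in $J$. The double sequences of \cite{Ki16} correspond to $J=\N\times\N$.

As in \cite{Ki16}, there are two questions.
\begin{itemize}
\item {\bf Global convergence.} When does $\xmn\to\xd$ hold for every $\xd\in N(A)^\bot$?
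\item {\bf Local convergence.} When does $\xmn\to\xd$, or $\xmn\rightharpoonup\xd$, hold for one
given $\xd$?
\end{itemize}
The main result of Kindermann \cite[Theorems 15, 17, 18]{Ki16} answers the first question by a list
of equivalent conditions. Our purpose is a simpler proof of the whole list. The idea is to restrict
$P_n$ to the space $R(A^*\Amn)$. The adjoint of the normal equations says that this restriction is
inverted by the adjoint of the solution operator $\Amnd A$. The angle conditions then follow from
Pythagoras' theorem. Apart from elementary facts on Hilbert spaces and pseudoinverses, we use only
the uniform boundedness principle.

Section~\ref{sec:two} describes earlier work and proves two lemmas. The main theorem is proved in
Section~\ref{sec:global}. Sections~\ref{sec:local} and~\ref{sec:four}, on which it does not depend,
treat local convergence and a counterexample.

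\section{Known and preliminary results}\label{sec:two}

\subsection{A review of known results}
Seidman \cite{Se80} showed that $x_n$ can be unbounded even for a compact injective operator, so
some condition on the discretization is needed. The equivalence of global convergence with
$\sup\|\Amnd A\|<\infty$ goes back to Nashed \cite{Na76} and Natterer \cite{Na77}, and to Du
\cite{Du08} for the general method. For this part we follow the classical pattern of a
quasi-optimality estimate and the uniform boundedness principle.

Vainikko and H\"amarik \cite{VaHa85} introduced the comparison of $\|A^*z\|$ with $\|P_nA^*z\|$. In
the form quoted in \cite{Ki16}, their result is that
\[ \|A^*\Amn x\|\le C\|P_nA^*\Amn x\|\qquad\forall x\in X_n \]
implies global convergence under a nondegeneracy assumption. For $m=\infty$ and
$\dim N(A)<\infty$, Du and Du \cite[Theorem 1.2]{DuDu14} characterized global convergence by a bound
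on the gap between $A^\dagger AX_n$ and $A^*AX_n$ together with Du's space condition
\begin{equation}\label{space}
\overline{\bigcup_{k\in\N}\bigl(N(A)\cap X_k\bigr)}=N(A).
\end{equation}
Their later paper \cite{DuDu20} describes convergence of that method by two families of principal
angles.

Kindermann's characterization needs none of these extra assumptions. Its proof first describes
$N(\Amn)$ and establishes two oblique decompositions of $X$, one of which is refined to three
summands \cite[Lemmas 8, 10, Proposition 11]{Ki16}. A lemma on sums of subspaces
\cite[Lemma 16]{Ki16} converts bounds on the summands into angles. A further argument removes the
summand in $N(Q_mA)\cap X_n$ to reach the conditions that involve $I-P_n$. Lemma~\ref{key} below
replaces all these steps.

The relation between the norm of an oblique projector and the angle between its range and nullspace
is classical; see \cite{Sz06} and \cite[Lemma 3.3]{DuDu14}. The equivalence of (a), (c) and (d) in
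Lemma~\ref{key} is an instance of it. It is also standard to invert an orthogonal projector between
two subspaces \cite[Lemma 3.7]{AHP13}, and to use that a square matrix and its adjoint have the same
singular values, as in inf-sup theory \cite{ErGu16}. Our simplification is to start from the
restriction of $P_n$. One identity then gives its invertibility, the norm formula and the link to
the Vainikko--H\"amarik inequality, and no theorem on oblique projectors is needed.

The local criteria are due to Groetsch and Neubauer \cite{GrNe88}, with a correction by Du
\cite{Du08}, and were extended to $\xmn$ in \cite[Theorem 25]{Ki16}. Du gave bounded $x_n$ that
converge to a wrong solution. Neubauer gave bounded $x_n$ with no weak limit
\cite[Theorem 28]{Ki16}.

\subsection{Preliminary lemmas}
Suppressing the indices $(n,m)$, we write $P=P_n$, $Q=Q_m$ and
\[ B=QAP,\qquad T=B^\dagger A,\qquad M=A^*B,\qquad V=R(B^*),\qquad W=R(M). \]
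Thus $\xmn=T\xd$. Since $B$ has finite rank, $V$ and $W$ are finite-dimensional, and
\[ R(T)\subset R(B^\dagger)=N(B)^\bot=R(B^*B)=V\subset X_n . \]
From $QB=B$ and $B^\dagger Q=B^\dagger$ we get
\begin{equation}\label{basic}
PM=B^*B=M^*P,\qquad TP=B^\dagger B=\Pi_V .
\end{equation}
In particular, $T$ is the identity on $V$. Also $R(B^*B)\subset R(M^*)\subset R(B^*)$, so
$R(M^*)=V$. Finally, $Tx$ is a least-squares solution for the operator $B$ and the data $Ax$, so it
satisfies the normal equations
\begin{equation}\label{normal}
B^*B\,T=B^*A=M^* .
\end{equation}

\begin{lemma}\label{key}
For each $(n,m)$ and each $C>0$, the following are equivalent:
\begin{itemize}
\item[(a)] $\|T\|\le C$;
\item[(b)] $\|w\|\le C\|Pw\|$ for all $w\in W$;
\item[(c)] $\|w\|\le C\|\Pi_Vw\|$ for all $w\in W$;
\item[(d)] $\|v\|\le C\|\Pi_Wv\|$ for all $v\in V$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $PM=B^*B$, the restriction $G:=P|_W$ maps $W$ onto $V$, and the adjoint of \eqref{normal} is
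\[ T^*PM=M,\qquad\text{that is,}\qquad T^*Gw=w\quad\forall w\in W . \]
Hence $G:W\to V$ is bijective with inverse $T^*|_V$. As $R(T)\subset V$, the operator $T^*$
vanishes on $V^\bot$. Therefore $\|T\|=\|T^*\|=\|G^{-1}\|$, which gives (a)$\Leftrightarrow$(b).

For $w\in W$ and $v\in V\subset X_n$ we have $(Gw,v)=(w,v)$. This says both that $G=\Pi_V|_W$ and
that $G^*=\Pi_W|_V$. So (c) is the same as (b), and (d) means $\|(G^*)^{-1}\|\le C$, that is,
$\|G^{-1}\|\le C$.
\end{proof}

The second lemma is needed only because a convergent double sequence may be unbounded, a point not
spelled out in \cite{Ki16}. It is trivial if $J$ is a sequence of pairs along which
$\min(n,m)\to\infty$, as for the two least-squares methods.

\begin{lemma}\label{strip}
For each $k\in\N$, the norms $\|\Amnd A\|$ with $\min(n,m)\le k$ are bounded.
\end{lemma}
\begin{proof}
It suffices to bound $\|\Amnd\|$ when one index is fixed and finite. Fix $n$. The spaces
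$R(\Amns)=P_nA^*Y_m$ increase with $m$ inside $X_n$, so all but finitely many of them equal one
space $V_0$. For those $m$, the norm $\|\Amnd\|$ is the least $C\ge0$ with
$\|v\|\le C\|Q_mAv\|$ on $V_0$, and this does not increase with $m$. For fixed $m$, apply the same
argument to $\Amns=P_nA^*Q_m$, whose pseudoinverse has the same norm.
\end{proof}

\section{Convergence results}

\subsection{Conditions for global convergence}\label{sec:global}
The following statement comprises Theorems 15, 17 and 18 of \cite{Ki16} and the equivalence in
Proposition 19 there.

\begin{theorem}[Kindermann]\label{mainthm}
In the setting of Section~1, $\xmn\to\xd$ holds for all $\xd\in N(A)^\bot$ if and only if any one of
the following conditions holds for all $(n,m)\in J$, with a constant $C\ge0$ or $\eta\in[0,1)$
independent of $(n,m)$.

\smallskip\noindent Uniform boundedness:
\begin{gather}
\|\Amnd A\|\le C,\label{u1}\\
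\|\Amnd A(I-P_n)\|\le C,\label{u2}\\
\forall x\in X\ \exists u\in X_n:\quad \|x-u\|+\|\Amnd A(x-u)\|\le C\|x\|.\label{u3}
\end{gather}
Angle conditions:
\begin{align}
\|\Pi_{N(\Amns A)}\Pi_{R(\Amns A)}\|&\le\eta,\label{a1}\\
\|\Pi_{N(A^*\Amn)}\Pi_{R(A^*\Amn)}\|&\le\eta,\label{a2}\\
\|(I-P_n)\Pi_{R(A^*\Amn)}\|&\le\eta.\label{a3}
\end{align}
Inequalities, required for all $x\in X$:
\begin{align}
\|(I-P_n)A^*Q_mAP_nx\|&\le C\|P_nA^*Q_mAP_nx\|,\label{i1}\\
\|(I-P_n)A^*Q_mAP_nx\|&\le\eta\|A^*Q_mAP_nx\|,\label{i2}\\
\inf_{z\in X}\|P_nA^*Q_mAx-A^*Q_mAP_nz\|&\le\eta\|P_nA^*Q_mAx\|,\label{i3}\\
\inf_{z\in X}\|P_nA^*Q_mAz-A^*Q_mAP_nx\|&\le\eta\|A^*Q_mAP_nx\|.\label{i4}
\end{align}
\end{theorem}

\begin{proof}
We compare every statement with \eqref{u1}, which reads $\|T\|\le C$.

\smallskip\noindent\emph{Convergence.}
Assume \eqref{u1}. For $z\in Y$, the operator $T-I$ annihilates $B^*z\in V$, and
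$B^*z=P_nA^*Q_mz\to A^*z$. Hence
\[ \limsup\|T\xd-\xd\|=\limsup\|(T-I)(\xd-B^*z)\|\le(C+1)\|\xd-A^*z\| . \]
Since $R(A^*)$ is dense in $N(A)^\bot$, the left side is zero.

Conversely, assume global convergence. For $x\in N(A)^\bot$, the vectors $Tx$ are bounded once
$\min(n,m)$ exceeds some $k$, and they are bounded for the other indices by Lemma~\ref{strip}. For
$x\in N(A)$ they vanish. The uniform boundedness principle gives \eqref{u1}.

\smallskip\noindent\emph{Conditions \eqref{u2} and \eqref{u3}.}
Clearly \eqref{u1} implies \eqref{u2}, and \eqref{u2} implies \eqref{u3} with $u=Px$ and constant
$C+1$. If \eqref{u3} holds, then $Tu=\Pi_Vu$ by \eqref{basic}, so
$\|Tx\|\le\|T(x-u)\|+\|u\|\le(C+1)\|x\|$.

\smallskip\noindent\emph{Conditions \eqref{a1}--\eqref{i4}.}
The operator $M=A^*\Amn$ has range $W$ and nullspace $V^\bot$, and $M^*=\Amns A$ has range $V$ and
nullspace $W^\bot$. So the conditions read as follows:
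\[
\begin{array}{lll}
\eqref{a1},\ \eqref{i3}:&\quad\|(I-\Pi_W)v\|\le\eta\|v\|&\quad\forall v\in V,\\[1mm]
\eqref{a2},\ \eqref{i4}:&\quad\|(I-\Pi_V)w\|\le\eta\|w\|&\quad\forall w\in W,\\[1mm]
\eqref{a3},\ \eqref{i2}:&\quad\|(I-P)w\|\le\eta\|w\|&\quad\forall w\in W,\\[1mm]
\eqref{i1}:&\quad\|(I-P)w\|\le C\|Pw\|&\quad\forall w\in W.
\end{array}
\]
For any orthogonal projector $\Pi$, any vector $x$ and any $\theta\in[0,\pi/2)$, Pythagoras' theorem
shows that the three inequalities
\[ \|(I-\Pi)x\|\le\sin\theta\,\|x\|,\qquad \|(I-\Pi)x\|\le\tan\theta\,\|\Pi x\|,\qquad
\|x\|\le\frac{\|\Pi x\|}{\cos\theta} \]
are equivalent. By Lemma~\ref{key}, each of the four rows, with $\eta=\sin\theta$ or
$C=\tan\theta$, is therefore equivalent to $\|T\|\le1/\cos\theta$. Such a bound with $\theta$
independent of $(n,m)$ exists exactly when \eqref{u1} holds.
\end{proof}

\begin{remark}
The proof identifies the best constants at each level. If $\Amn\ne0$, write
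$\|\Amnd A\|=1/\cos\theta_{n,m}$ with $\theta_{n,m}\in[0,\pi/2)$. Then the three norms in
\eqref{a1}--\eqref{a3} and the least $\eta$ in \eqref{i2}--\eqref{i4} all equal $\sin\theta_{n,m}$,
and the least $C$ in \eqref{i1} is $\tan\theta_{n,m}$. The angle conditions are written with
``$<\eta$'' in \cite{Ki16}, which amounts to the same after increasing $\eta$.
\end{remark}

\subsection{Conditions for local convergence}\label{sec:local}
The normal equations also give \cite[Theorem 25]{Ki16}, without extracting weakly convergent
subsequences.

\begin{theorem}[Groetsch and Neubauer, Du, Kindermann]\label{local}
Fix $\xd\in N(A)^\bot$. Then
\[ \xmn\to\xd\quad\Longleftrightarrow\quad\limsup\|\xmn\|\le\|\xd\| . \]
If the space condition \eqref{space} holds, then also
\[ \xmn\rightharpoonup\xd\quad\Longleftrightarrow\quad\sup\|\xmn\|<\infty . \]
\end{theorem}
\begin{proof}
Put $d=\xmn-\xd$. Since $PT=T$, \eqref{basic} and \eqref{normal} give $M^*T=M^*$, so $M^*d=0$.
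Under either norm condition, $\limsup\|d\|<\infty$. For $z\in X$ we have $Mz\to A^*Az$, and hence
$(d,A^*Az)=(d,A^*Az-Mz)\to0$. As $R(A^*A)$ is dense in $N(A)^\bot$,
\begin{equation}\label{weak}
(d,u)\to0\qquad\forall u\in N(A)^\bot .
\end{equation}
Taking $u=\xd$, the first norm condition yields
\[ \|d\|^2=\|\xmn\|^2-\|\xd\|^2-2\operatorname{Re}(d,\xd)\to0 . \]
The converse is clear.

If $u\in N(A)\cap X_k$ and $n\ge k$, then $u\in N(A)\cap N(B)$, so $(d,u)=0$. Under \eqref{space},
the limit \eqref{weak} therefore holds on $N(A)$ too, and $d\rightharpoonup0$. Finally, if
$\|\xmn\|\to\infty$ along a sequence of indices, then $\min(n,m)\to\infty$ along it by
Lemma~\ref{strip}. This rules out weak convergence, because weakly convergent sequences are bounded.
\end{proof}

\section{A counterexample}\label{sec:four}
Neubauer's example \cite[Theorem 28]{Ki16} fixes the operator and the spaces and then solves the
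discrete problems. We avoid this computation by prescribing the discrete solutions and letting them
span the space. The resulting operator is moreover compact.

\begin{theorem}\label{counter}
There are Hilbert spaces $X,Y$, a compact operator $A:X\to Y$ of infinite rank, an element
$\xd\in N(A)^\bot$ and nested finite-dimensional spaces $X_n$ with dense union in $X$ such that the
projected least-squares solutions satisfy
\[ x_{2n}\rightharpoonup u,\qquad x_{2n+1}\rightharpoonup v, \]
where $u$, $v$, $\xd$ are distinct and neither limit is a strong limit.
\end{theorem}
\begin{proof}
Let $Y$ have the orthonormal basis $e_1,e_2,\dots,f_0,f_1,\dots$, and define a compact operator $K$
on $Y$ by $Ke_k=e_k/k$ and $Kf_k=0$. Put
\[ \xd=\sum_{k=1}^\infty2^{-k}e_k,\qquad z_n=\sum_{k=1}^n2^{-k}e_k+(-1)^nf_0+f_n\quad(n\ge1). \]
Then $z_{2n}\rightharpoonup u:=\xd+f_0$ and $z_{2n+1}\rightharpoonup v:=\xd-f_0$. The term $f_n$
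prevents strong convergence in both cases.

Let $X_n=\spn\{z_1,\dots,z_n\}$, let $X$ be the closure of $\bigcup_nX_n$, and let $A=K|_X$. As $X$
is weakly closed, it contains $\xd=(u+v)/2$, which is orthogonal to $N(K)\supset N(A)$. The vectors
$Az_1,\dots,Az_n$ form a basis of $\spn\{e_1,\dots,e_n\}$, and $A\xd-Az_n$ is orthogonal to this
space. So $z_n$ is the unique minimizer of $\|Ax-A\xd\|$ over $X_n$, that is, $x_n=z_n$.
\end{proof}

\section{Conclusion}
The angle conditions and inequalities of Theorem~\ref{mainthm} all measure one number: the norm of
the inverse of
\[ P_n:\ R(A^*\Amn)\longrightarrow R(\Amns). \]
By the normal equations, this number is $\|\Amnd A\|$. The argument never splits off the nullspace
of $A$ or of $Q_mA$, so noninjective operators and rank-deficient discretizations need no separate
treatment.

\end{document}
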